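# THE CASE OF THE DISAPPEARING SPEEDS

Claude

*Autonomous unpublished manuscript*

**Keywords**

Randomized control, GI/G/1 queue, Wiener–Hopf factorization, Loewner matrices

**Abstract**

A machine serves a renewal stream of items in order of arrival, and draws the speed for each item independently from a finite menu. Each speed has its own service distribution, which is arbitrary apart from having finite variance and keeping the queue stable. The probabilities are chosen to minimize mean wait plus operating cost. How many speeds can an optimal strategy need? For Poisson input the answer is two, however long the menu.

We determine the worst case over all menus, for every positive interarrival time with finite mean. The answer is read from a factorization of the Laplace transform. It is $m+1$ if the transform is rational of degree $m$, and it is infinite for constant or uniform interarrival times. For gamma interarrival times of shape $\beta$ it is $\lceil\beta\rceil+1$ when $\beta$ is an integer or lies in one of the intervals $[\frac12,1],[\frac52,3],[\frac92,5],\dots$, and it is infinite for every other $\beta$. We also identify the renewal inputs for which two speeds always suffice. They are exactly those for which the mean wait is concave among service distributions with a given mean.

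## 1 Formulation of the problem

Vázquez-Abad [1] studies a machine that uses speed $k$ with probability $\theta_k$, where $\theta$ belongs to

$$\Theta=\Big\{\theta\in\mathbb R^V:\ \theta_k\ge0,\ \sum_k\theta_k=1\Big\}.$$

The Swapping and Disappearing Phantoms of that paper estimate the generalized gradient $\mathcal G_k[F]=\partial_kF-\sum_j\theta_j\partial_jF$ of the cost $F$, in order to follow the ODE

$$\frac{d\theta_k}{dt}=-\theta_k\,\mathcal G_k[F(\theta)].\tag{1}$$

As the search proceeds, some probabilities may tend to zero. We ask how many speeds can survive.

For Poisson input there is an elementary answer. Once the mean service time is fixed, the Pollaczek–Khinchine formula makes $F$ linear in $\theta$, so some optimum uses at most two speeds. The model in [1], however, has general renewal input. We shall see that the Poisson answer persists for gamma interarrival times of shape $0.99$, whereas for shape $1.01$ there is no bound at all.

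The closest work we know optimizes the service distribution under moment constraints. Whitt [2] fixes the mean, with particular attention to two-phase hyperexponential input. Chen and Whitt [3] and van Leeuwaarden [4] investigate whether the largest mean wait given two moments comes from distributions with two or three atoms. The known convexity of the wait in the service rate [5] concerns rescaling a distribution, and does not extend to mixing distributions. We know of no earlier determination of the number of speeds for a non-Poisson input.

## 2 The queueing model

The interarrival times are independent copies of a variable $A$, with $A>0$ a.s. and $E[A]=1/\lambda<\infty$. Put

$$a(z)=E[e^{-zA}],\qquad \phi(z)=1/a(z).$$

A *menu* consists of real costs $c_1,\dots,c_V$ and service distributions $G_1,\dots,G_V$ on $[0,\infty)$, with finite second moments and means $1/\mu_k\in(0,1/\lambda)$. Under the strategy $\theta$, the service times are i.i.d. with distribution $G_\theta=\sum_k\theta_kG_k$, independent of the arrivals. Write $W(G)$ for the stationary mean wait under service distribution $G$. As in [1], the cost is

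$$F(\theta)=W(G_\theta)+C(\theta),\qquad C(\theta)=\lambda\sum_kc_k\theta_k/\mu_k.$$

**Definition 1** *The speed number $V^*$ of the input is the least $n$ such that, for every menu, $F$ has a minimizer with at most $n$ positive components. If there is no such $n$, then $V^*=\infty$.*

We need some terminology from [6, Chapters 6 and 7]. Let $U$ be the open upper half-plane and $\Omega=\mathbb C\setminus(-\infty,0]$. A *Pick function* is holomorphic in $U$ with nonnegative imaginary part. A *complete Bernstein function* is holomorphic in $\Omega$, positive on $(0,\infty)$, and Pick in $U$.

A complete Bernstein function $P$ is nondecreasing on $(0,\infty)$ and has finite nonzero boundary values almost everywhere. Moreover $z/P$ is again complete Bernstein, and both $P/z$ and $1/P$ have the Stieltjes form

$$c+\int_{[0,\infty)}\frac{\sigma(dx)}{z+x},\qquad c\ge0,\quad\sigma\ge0,\quad\int\frac{\sigma(dx)}{1+x}<\infty.\tag{2}$$

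Let $\mathcal S$ be the class of complete Bernstein functions $g$ with $\arg g\le\pi/2$ in $U$. These are the square roots of complete Bernstein functions. Values at points $-x<0$ always mean limits from $U$. The degree of a rational function $p/q$ in lowest terms is $\max(\deg p,\deg q)$.

**Theorem 1** *The speed number is finite if and only if the following two conditions hold.*

*(C1) There are a real rational function $R$ and a function $g\in\mathcal S$ such that*

$$\frac{a}{1-a}=R\,g\quad\text{on }(0,\infty).$$

*(C2) The resulting continuation $\phi=1+1/(Rg)$ satisfies, for almost every $x>0$,*

$$\operatorname{Im}\phi(-x)>0\ \Longrightarrow\ \operatorname{Re}\phi(-x)\le e^{-x/\lambda}.$$

*In that case $V^*=1+\deg R$.*

The function $R$ is unique up to a constant factor. Indeed, if $Rg=R_1g_1$, the rational function $R/R_1=g_1/g$ has nonnegative real part throughout $\Omega$, so it is constant.

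Section 3 expresses $V^*$ through the second derivative of $W$, and Section 4 proves the theorem. Section 5 applies it to particular inputs.

## 3 Curvature of the waiting time

Let $Z_n=\sum_{i\le n}(S_i-A_i)$, where the $S_i$ have distribution $G$. Spitzer's formula [7, Chapter VIII] reads

$$W(G)=\sum_{n\ge1}\frac1nE[Z_n^+].\tag{3}$$

Let $\mathcal B$ be the set of distributions with bounded support in $[0,\infty)$ and mean less than $1/\lambda$. It includes the point masses $\delta_\tau$ for $0\le\tau<1/\lambda$. For $G\in\mathcal B$ put $b(z)=\int e^{zs}G(ds)$.

Every sufficiently small $\gamma>0$ satisfies $a(\gamma)b(\gamma)<1$. Fix such a $\gamma$, and let $(\gamma)$ denote the line $\operatorname{Re}z=\gamma$, directed upward. Substituting $x^+=\frac1{2\pi i}\int_{(\gamma)}e^{zx}z^{-2}dz$ in (3) gives Pollaczek's integral

$$W(G)=-\frac1{2\pi i}\int_{(\gamma)}\log\big(1-a(z)b(z)\big)\frac{dz}{z^2}.\tag{4}$$

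The interchanges are justified by $|ab|\le a(\gamma)b(\gamma)<1$. In particular, for a menu in $\mathcal B$, the function $W(G_\theta)$ extends smoothly to a neighbourhood of $\Theta$.

Let $h$ be a signed measure on $[0,\infty)$ with bounded support and total mass zero. Its tail $H(s)=h((s,\infty))$ satisfies

$$\int e^{zs}h(ds)=z\hat H(z),\qquad \hat H(z)=\int_0^\infty e^{zs}H(s)\,ds.$$

Hence $\hat H=O(1/(1+|z|))$ on $\operatorname{Re}z\le\gamma$, and the second derivative of (4) in the direction $h$ is

$$Q_G(H)=\frac1{2\pi i}\int_{(\gamma)}\left(\frac{a(z)\hat H(z)}{1-a(z)b(z)}\right)^2dz.\tag{5}$$

By Plancherel's theorem, (5) defines a bounded quadratic form on the real space $\mathcal H=L^2((0,\infty),e^{2\gamma s}ds)$. This form varies continuously when $b$ varies uniformly on $(\gamma)$.

**Definition 2** *The index $\kappa(G)$ is the supremum of the dimensions of the subspaces of $\mathcal H$ on which $Q_G$ is positive definite.*

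Step functions of bounded support are dense in $\mathcal H$, so they suffice to compute $\kappa(G)$. For these functions (5) does not depend on $\gamma$, by Cauchy's theorem. Hence $\kappa(G)$ does not depend on $\gamma$ either.

### 3.1 The Loewner Matrices

Let $I\ge0$ be minus the first weak descending ladder height of $(Z_n)$, and put $\chi_-(z)=E[e^{-zI}]$. Let $\chi_+(z)=\int e^{zs}\Lambda(ds)$, where $\Lambda$ is the defective distribution of the first strict ascending ladder height. Since the service times are bounded, $\chi_+$ is entire. The Wiener–Hopf factorization [7, Chapter VIII] gives

$$1-ab=(1-\chi_-)(1-\chi_+),\qquad\operatorname{Re}z\ge0.\tag{6}$$

Taking $z=\gamma$ shows that $|\chi_+(z)|\le\chi_+(\gamma)<1$ for $\operatorname{Re}z\le\gamma$. Define

$$u_G=\frac a{1-\chi_-}=\frac{1-\chi_+}{\phi-b},\qquad T_G=u_G^2.\tag{7}$$

The function $u_G$ is holomorphic for $\operatorname{Re}z>0$ and positive on $(0,\infty)$, with $u_G(0+)=\infty$ and $u_G(\infty)=0$. For $G=\delta_0$ it equals $a/(1-a)$.

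**Lemma 1** *Let $G\in\mathcal B$. Then $Q_G(\mathbf 1_{[0,\ell)})>0$ for all large $\ell$. Moreover, $\kappa(G)$ is the supremum of the number of positive eigenvalues of the matrices $[L(w_i,w_j)]$, over finite sets of points $w_i>0$, where*

$$L(w,w')=-\frac{T_G(w)-T_G(w')}{w-w'},\qquad L(w,w)=-T_G'(w).$$

**Proof:** Expanding $1/(1-\chi_-)$ shows that $T_G$ is the Laplace transform of a nonzero positive measure $\nu$ on $(0,\infty)$.

Convolution with $\Lambda$ has norm at most $\chi_+(\gamma)<1$ on $\mathcal H$. Therefore $H\mapsto K=H*\sum_{n\ge0}\Lambda^{*n}$ is an isomorphism of $\mathcal H$, and $\hat K=\hat H/(1-\chi_+)$. By (6) and Fourier inversion,

$$Q_G(H)=\frac1{2\pi i}\int_{(\gamma)}\hat K^2\,T_G\,dz=\int(K*K)\,d\nu.\tag{8}$$

If $H=\mathbf 1_{[0,\ell)}$, then $K\ge H$, which proves the first assertion.

The bilinear form $\int(K*K')\,d\nu$ takes the value $L(w,w')$ at $K=e^{-ws}$ and $K'=e^{-w's}$. These exponentials, for $w>\gamma$, span a dense subspace of $\mathcal H$, by uniqueness of Laplace transforms. Since $\gamma$ can be taken arbitrarily small, the second assertion follows. ∎

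### 3.2 Counting the Speeds

**Proposition 1** *We have*

$$V^*=1+\sup_{G\in\mathcal B}\kappa(G)\ \ge2.$$

*For every menu, each strict local minimizer of $F$ has at most $V^*$ positive components.*

*Conversely, for every integer $n$ with $2\le n\le V^*$, there is a menu of $n$ speeds whose unique optimum is $(1/n,\dots,1/n)$. Its service distributions can be taken bounded and stochastically ordered, with $\lambda<\mu_1<\dots<\mu_n$ and $0<c_1<\dots<c_n$.*

Thus requiring faster speeds to cost more, as in [1], does not change $V^*$.

**Proof:** Write $\bar\kappa=\sup_G\kappa(G)$. By Lemma 1, $\bar\kappa\ge1$.

*Upper bound.* First take a menu in $\mathcal B$. Apply Sard's theorem to the gradient of $W(G_\theta)$ along each open face of $\Theta$. For almost every linear function $C$, all critical points of $F$ on all faces are then nondegenerate. Call such a $C$ generic.

For generic $C$, the Hessian at a local minimizer is positive definite along the open face containing it. By (5), this face has dimension at most $\bar\kappa$. The minimizer therefore has at most $\bar\kappa+1$ positive components.

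Now take any menu. Let $D$ be either $\Theta$, or the intersection of $\Theta$ with a closed ball about a strict local minimizer $\theta^\circ$. In the second case, take the ball small enough that $\theta^\circ$ is the only minimizer on $D$.

Let $W_j(\theta)$ be the mean wait when service times are truncated at $j$. These functions are continuous, and they increase to $W(G_\theta)$ by (3). Choose $C_j\to C$ with $C_j$ generic for $W_j$, and let $\theta^j$ minimize $W_j+C_j$ on $D$. Pass to a subsequence with $\theta^j\to\theta^*$. For $i\le j$ and $\theta\in D$,

$$W_i(\theta^j)+C_j(\theta^j)\le W_j(\theta^j)+C_j(\theta^j)\le W(G_\theta)+C_j(\theta).$$

Letting $j\to\infty$ and then $i\to\infty$ shows that $\theta^*$ minimizes $F$ on $D$. In the second case $\theta^*=\theta^\circ$, so $\theta^j$ eventually lies inside the ball. In both cases $\theta^j$ is eventually a local minimizer of $W_j+C_j$ on $\Theta$. It has at most $\bar\kappa+1$ positive components, and so does $\theta^*$.

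*Lower bound.* Suppose $\kappa(G)\ge n-1$. Choose an $(n-1)$-dimensional space of step functions on which $Q_G$ is positive definite. Take $\ell$ so large that these functions vanish outside $[0,\ell)$ and that $H_0=\mathbf 1_{[0,\ell)}$ has $Q_G(H_0)>0$.

Adjoin $H_0$ to the space. Its $Q_G$-orthogonal complement there contains a positive definite subspace with a basis $H_1,\dots,H_{n-2}$. For small $t>0$, the functions

$$D_1=H_0,\qquad D_{i+1}=H_0+tH_i\quad(1\le i\le n-2)$$

are nonnegative and form a basis of a positive definite space $\mathcal E$.

Define $Y_1,\dots,Y_n\in\mathcal E$ by $Y_k-Y_{k+1}=D_k$ and $\sum_kY_k=0$. Let $h_k$ be the finitely supported measure of total mass zero whose tail is $Y_k$. Let $\Pi$ be uniform on the set of all atoms of the $h_k$, and put

$$G_k=(1-\varepsilon)G+\varepsilon\Pi+\varepsilon^2h_k.$$

For small $\varepsilon>0$ these distributions belong to $\mathcal B$ and have positive means. They decrease stochastically with $k$, and their means decrease strictly.

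As $\varepsilon\to0$, $Q_{G_\theta}\to Q_G$ uniformly in $\theta$. The tangent directions of $\Theta$ correspond bijectively to the tails in $\mathcal E$. Hence $W(G_\theta)$ is strictly convex on $\Theta$ for small $\varepsilon$.

Let $\bar\theta=(1/n,\dots,1/n)$ and set

$$c_k=\frac{\mu_k}{\lambda}\Big(c-\partial_kW(G_\theta)\big|_{\theta=\bar\theta}\Big).$$

Then $\mathcal G_k[F(\bar\theta)]=0$ for all $k$, so $\bar\theta$ is the unique optimum. For large $c$, the costs are positive and increasing. ∎

This also answers the question about the ODE. When $F$ is continuously differentiable, as assumed in [1], equation (1) gives $dF/dt=-\sum_k\theta_k\mathcal G_k[F]^2$, which is negative except at rest points. An asymptotically stable point is therefore a strict local minimizer, and uses at most $V^*$ speeds.

## 4 Computation of the Index

We use two published results. A generalized Nevanlinna function with at most $n$ negative squares is a meromorphic function $T$ on $U$ whose matrices $[(T(z_i)-\overline{T(z_j)})/(z_i-\bar z_j)]$ all have at most $n$ negative eigenvalues.

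- **Alpay and Rovnyak [8].** Suppose a real $C^1$ function on an open interval has divided-difference matrices with at most $n$ negative eigenvalues. Then it is the boundary function of a generalized Nevanlinna function with at most $n$ negative squares.
- **Dijksma, Langer, Luger and Shondin [9].** Every such generalized Nevanlinna function has the form $r(z)\overline{r(\bar z)}P(z)$, where $r$ is rational of degree at most $n$ and $P$ is a Pick function.

**Lemma 2** *Let $G\in\mathcal B$.*

*(a) If $u_G=Rg$ with $R$ real rational and $g\in\mathcal S$, then $\kappa(G)\le\deg R$.*

*(b) If $\kappa(G)<\infty$, then $T_G$ continues meromorphically to $U$, and $\operatorname{Im}T_G(-x)\ge0$ for almost every $x>0$.*

*(c) If $\kappa(G)<\infty$ and $u_G$ itself continues meromorphically to $U$, then $u_G=Rg$ as in (a), with $\deg R\le\kappa(G)$.*

**Proof:** (a) Put $P=g^2$ and $m=\deg R$. Use subscripts for values at $w_i$ and brackets for divided differences. Then

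$$L(w_i,w_j)=-R_iR_j\,P[w_i,w_j]-(R_iP_i+R_jP_j)\,R[w_i,w_j].$$

The first term is a negative semidefinite matrix, because $P$ is a Pick function.

If $R=p/q$ in lowest terms, then $q(w)q(w')R[w,w']$ is a symmetric polynomial of degree less than $m$ in each variable. The quadratic form of the second term therefore vanishes on all vectors $\xi$ satisfying

$$\sum_i\xi_iw_i^k/q(w_i)=0\qquad(0\le k<m).$$

So $[L(w_i,w_j)]$ is negative semidefinite on a subspace of codimension at most $m$. Now apply Lemma 1.

(b) By Lemma 1 and the two cited results, $T_G$ continues to $U$ as $R_0P$. Here $P$ is a nonzero Pick function, and $R_0$ is rational, nonnegative on the real line, and of degree at most $2\kappa(G)$. This proves (b).

(c) A nonzero Pick function has no zeros in $U$. Thus the zeros and poles of $R_0=u_G^2/P$ in $U$ have even order. The same holds in the lower half-plane by symmetry, and on the real line by nonnegativity. Hence $R_0=R^2$, with $R$ real rational and $\deg R\le\kappa(G)$.

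Now $P=T_G/R^2$ is meromorphic across $(0,\infty)$ and real there, with zeros and poles of even order only. A real zero or pole of such a Pick function must be simple, so there are none. Thus $P$ is complete Bernstein, and $u_G=\pm R\sqrt P$. ∎

### 4.1 The Conditions Are Necessary

Suppose $V^*<\infty$. By Proposition 1, Lemma 2(b) applies to every $G=\delta_\tau$ with $0\le\tau<1/\lambda$. By (7),

$$(\phi(z)-e^{\tau z})^2=\frac{(1-\chi_+(z))^2}{T_{\delta_\tau}(z)},\tag{9}$$

and the right side is meromorphic in $U$.

The difference between the left sides for $0$ and for some $\tau>0$ is $(e^{\tau z}-1)(2\phi-1-e^{\tau z})$. Hence $\phi$ is meromorphic in $U$, and so is $u_{\delta_0}=1/(\phi-1)$. Lemma 2(c) gives (C1), with

$$\deg R\le\kappa(\delta_0)\le V^*-1.\tag{10}$$

Since $\chi_+(-x)$ is real, (9) has nonpositive imaginary part at almost every point $-x$. That is,

$$\operatorname{Im}\phi(-x)\,\big(\operatorname{Re}\phi(-x)-e^{-\tau x}\big)\le0.$$

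Letting $\tau\uparrow1/\lambda$ along a sequence gives (C2).

### 4.2 The Conditions Are Sufficient

Assume (C1) and (C2). Write $R=p/q$ in lowest terms and $m=\deg R$. We show that $\kappa(G)\le m$ for every $G\in\mathcal B$. By continuity of $Q_G$, it is enough to treat

$$G=\varepsilon\delta_0+(1-\varepsilon)G',\qquad G'\in\mathcal B,\quad0<\varepsilon<1.$$

For such $G$, Jensen's inequality gives

$$0\le d(x):=1-b(-x)\le(1-\varepsilon)(1-e^{-x/\lambda}),\qquad x>0.\tag{11}$$

We shall factor $u_G$ as in Lemma 2(a). The factor in $\mathcal S$ is built from its argument on the negative axis, a device used for Wiener–Hopf factors by Rogers [10] and Kwaśnicki [11]. We then prove that the remaining factor is rational of degree at most $m$.

*Step 1: the boundary argument.* For almost every $x>0$ we can write $\phi(-x)-1=\varrho e^{-i\omega}$, where $\varrho$ is real and nonzero and $\omega=\arg g(-x)\in[0,\pi/2]$. We claim that there is a measurable $\omega_G(x)\in[0,\pi/2]$ with

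$$(\phi-b)(-x)\,e^{i\omega_G}\in\mathbb R,\qquad-\frac\pi2\le\omega_G-\omega\le\arcsin(1-\varepsilon).\tag{12}$$

Note that $(\phi-b)(-x)=\varrho e^{-i\omega}+d$. There are three cases.

- If $\omega=0$, take $\omega_G=0$.
- If $\omega>0$ and $\varrho>0$, then $\varrho e^{-i\omega}+d$ has argument $-\omega_G$ with $0<\omega_G\le\omega$.
- If $\omega>0$ and $\varrho<0$, then $\operatorname{Im}\phi(-x)>0$. By (C2) and (11), $d\le(1-\varepsilon)|\varrho|\cos\omega$. Hence $|\varrho|e^{-i\omega}-d$ has argument $-\omega_G$ with $\omega\le\omega_G<\pi/2$. Its ratio to $|\varrho|e^{-i\omega}$ lies within distance $1-\varepsilon$ of $1$, so $\omega_G-\omega\le\arcsin(1-\varepsilon)$.

This proves the claim. On $\Omega$, define

$$g_G(z)=\exp\left\{\frac1\pi\int_0^\infty\Big(\frac1{1+x}-\frac1{z+x}\Big)\omega_G(x)\,dx\right\},\qquad y=\frac{g_G}{g}.$$

In $U$, the argument of $g_G$ is the Poisson integral of $\omega_G$, placed on the negative axis. Thus $g_G\in\mathcal S$. The argument of $y$ is bounded and harmonic in $U$, so by (12) it lies in $[-\pi/2,\arcsin(1-\varepsilon)]$.

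Each of $g_G$ and $y$ therefore maps $U$ into a sector of opening less than $\pi$. Each also has nonnegative real part on $\Omega$.

*Step 2: a function holomorphic except at the origin.* By (C1), $p\,g_G\,\phi=qy+pg_G$. Define

$$M(z)=\begin{cases}(1-\chi_-)\,(qy+pg_G),&\operatorname{Re}z>0,\\[6pt]\dfrac{qy+(1-b)\,pg_G}{1-\chi_+},&z\in\Omega,\ \operatorname{Re}z<\gamma.\end{cases}\tag{13}$$

The two expressions agree on their common strip, by (6). So $M$ is holomorphic in $\Omega$, real on $(0,\infty)$, and satisfies

$$M\,u_G=p\,g_G\quad\text{on }(0,\infty).\tag{14}$$

The second expression in (13) equals $pg_G(\phi-b)/(1-\chi_+)$. By (12), its boundary values on the negative axis are real almost everywhere.

A holomorphic function on the disc with values in a sector of opening less than $\pi$ belongs to the Hardy space $H^1$. To see this, rotate the function and raise it to a power greater than one that keeps its real part positive. Functions with positive real part belong to $H^s$ for every $s<1$ [12, Theorem 3.2].

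Consequently $g_G$ and $y$ are the Poisson integrals of their boundary values in $U$, and converge to them locally in $L^1$. The other factors in the second line of (13) are holomorphic across the negative axis. Thus $M$ has the same real limit from above and from below, locally in $L^1$. By Morera's theorem, $M$ is holomorphic in $\mathbb C\setminus\{0\}$.

*Step 3: this function is a polynomial.* A holomorphic function $Y$ with nonnegative real part on the right half-plane satisfies $|Y(\zeta)|\le \text{const}\cdot(1+|\zeta|^2)/\operatorname{Re}\zeta$. With $\zeta=\sqrt z$ and $z=re^{it}$, $|t|<\pi$, this gives

$$|g_G(z)|+|y(z)|\le\text{const}\cdot\frac{1+r}{\sqrt r\,\cos(t/2)}.$$

The functions $1-\chi_-$, $1-b$ and $1/(1-\chi_+)$ are bounded where they are used in (13). Since $|z+r|=2r\cos(t/2)$, we obtain

$$|(z+r)M(z)|\le\text{const}\cdot r^{1/2}(1+r)^{m+1}\qquad\text{on }|z|=r.$$

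Write $M=\sum_{n\in\mathbb Z}M_nz^n$. Cauchy's estimate yields

$$|rM_n+M_{n-1}|\le\text{const}\cdot r^{1/2-n}(1+r)^{m+1}\qquad\text{for all }r>0.$$

Letting $r\to0$ gives $M_{n-1}=0$ for $n\le0$. Dividing by $r$ and letting $r\to\infty$ gives $M_n=0$ for $n>m$. Hence $M$ is a real polynomial of degree at most $m$.

By (14), $u_G=(p/M)\,g_G$, so Lemma 2(a) gives $\kappa(G)\le m$. Proposition 1 then gives $V^*\le m+1$. Together with (10) and the uniqueness of $R$, this proves Theorem 1. ∎

## 5 Comparing the Arrival Processes

### 5.1 Rational and Meromorphic Transforms

**Proposition 2** *If $a$ is rational of degree $m$, then $V^*=m+1$. If $a$ continues meromorphically to the whole plane and is not rational, then $V^*=\infty$.*

**Proof:** In the rational case take $R=a/(1-a)$ and $g=1$. Condition (C2) holds because $\phi$ is real on the real axis.

Now suppose that $a$ is meromorphic and (C1) holds. Then $g$ is meromorphic in the plane and real on the real axis. The Pick function $g^2$ has only poles of even order, so it has none. An entire Pick function that is real on the real axis is affine. Since $g^2$ is nonnegative there, it is constant. Hence $a$ is rational. ∎

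An entire $a$ is never rational, because $a(0)=1$ and $a(\infty)=0$. So $V^*=\infty$ for every bounded interarrival time, and for Weibull interarrival times of shape greater than one.

### 5.2 Gamma Interarrival Times

**Proposition 3** *Let $A$ be gamma with shape $\beta>0$. If $\beta$ is an integer, or if $2k+\frac12\le\beta\le2k+1$ for some integer $k\ge0$, then $V^*=\lceil\beta\rceil+1$. Otherwise $V^*=\infty$.*

**Proof:** Choose the time unit so that $\phi(z)=(1+z)^\beta$. Proposition 2 covers integer $\beta$, so assume that $\beta$ is not an integer.

Condition (C1) forces $\operatorname{Im}(\phi-1)^2\le0$ on the negative axis. At $z=-1-t$ with $t>0$, this imaginary part is

$$2t^\beta\sin\pi\beta\,\big(t^\beta\cos\pi\beta-1\big).$$

Taking $t$ small and then large shows that $\sin\pi\beta>0$ and $\cos\pi\beta\le0$ are necessary. These inequalities say that $2k+\frac12\le\beta<2k+1$ for some $k$.

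Suppose they hold. The zeros of $\phi-1$ in $\mathbb C\setminus(-\infty,-1]$ are simple, and they are exactly the zeros of the real polynomial

$$q(z)=\prod_{j=-k}^{k}\big(1+z-e^{2\pi ij/\beta}\big).$$

The function $g=q/(\phi-1)$ is therefore holomorphic in this slit plane. It is continuous and zero-free on the closure of $U$, and positive on $[-1,\infty)$.

On $(-\infty,-1)$ we have $q<0$, while $\phi-1$ lies in the second quadrant. So $g$ lies in the first quadrant there, and its continuous argument has boundary values in $[0,\pi/2]$. That argument is bounded in $U$, since $g(z)\sim z^{2k+1-\beta}$ at infinity. Hence $g\in\mathcal S$, and (C1) holds with $R=1/q$.

Finally, $\phi(-x)$ is nonreal only for $x>1$, where its real part is nonpositive. So (C2) holds, and $V^*=2k+2=\lceil\beta\rceil+1$. ∎

### 5.3 When Two Speeds Suffice

**Proposition 4** *The following are equivalent.*

*(i) $V^*=2$.*

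*(ii) The distribution of $A$ is a (possibly continuous) mixture of exponentials, and $\operatorname{Re}\phi(-x)\le e^{-x/\lambda}$ for almost every $x>0$.*

*(iii) For every $\tau<1/\lambda$, the function $W$ is concave on the set of service distributions with mean $\tau$ and finite second moment.*

**Proof:** *(ii) implies (i).* For a mixture of exponentials, $\phi-1$ maps $U$ into $U$. By assumption its boundary argument on the negative axis lies in $[\pi/2,\pi]$. Hence $g=z/(\phi-1)$ has bounded argument with boundary values in $[0,\pi/2]$, so $g\in\mathcal S$. Theorem 1 applies with $R=1/z$.

*(iii) implies (i).* A minimizer of $F$ exists, by the proof of Proposition 1. Consider the polytope of strategies with the same mean service time as this minimizer. There $F$ is concave, so its minimum is attained at a vertex. Each vertex has at most two positive components.

Now assume (i). By Theorem 1, $\phi$ is meromorphic in $U$, and by (7) so is every $u_G$. Lemma 2(c) factors $u_G$ with a rational part of degree at most one. The factor in $\mathcal S$ is nondecreasing, while $u_G(0+)=\infty$ and $u_G(\infty)=0$. So the rational part has a pole at $0$ and a zero at infinity. Thus, for every $G\in\mathcal B$,

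$$u_G=g_G/z\quad\text{for some }g_G\in\mathcal S.\tag{15}$$

*(i) implies (ii).* With $G=\delta_0$, (15) shows that $\phi=1+z/g_{\delta_0}$ is complete Bernstein. So $a$ has the form (2). The values $a(0)=1$ and $a(\infty)=0$ make it the transform of a mixture of exponentials.

With $G=\delta_\tau$, (7) and (15) give

$$\phi(-x)-e^{-\tau x}=-\frac{x\,(1-\chi_+(-x))}{g_G(-x)},$$

which has nonpositive real part. Let $\tau\uparrow1/\lambda$ along a sequence.

*(i) implies (iii).* Let $H$ be the difference between the tails of two distributions in $\mathcal B$ with the same mean, and let $G$ be a mixture of the two. Then $\hat K=\hat H/(1-\chi_+)$ vanishes at $0$. It is holomorphic and $O(1/(1+|z|))$ on $\operatorname{Re}z\le\gamma$. By (15) and (2),

$$T_G(z)=\frac cz+\int_{[0,\infty)}\frac{\sigma(dx)}{z(z+x)}.$$

Insert this in (8), apply Fubini's theorem, and close the contours to the left. All residues at $0$ vanish, which leaves

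$$Q_G(H)=-\int_{(0,\infty)}\hat K(-x)^2\,\frac{\sigma(dx)}x\le0.$$

This proves concavity for bounded distributions.

For two unbounded distributions, replace each service time $S$ on $\{S>j\}$ by $E[S\mid S>j]$. This preserves the means. For every mixture of the two, each term of (3) is at most its original value, by Jensen's inequality, and converges to it as $j\to\infty$. Dominated convergence carries the concavity inequality to the limit. ∎

Condition (C2) cannot be dropped from Theorem 1. The complete Bernstein function $\phi(z)=1+z/\sqrt{1+z}$ defines a mixture of exponentials with mean one, and it satisfies (C1) with $R=1/z$. For $x>1$, however, $\phi(-x)=1+ix/\sqrt{x-1}$. So (C2) fails and $V^*=\infty$.

Table 1 collects some of the values obtained.

| Interarrival distribution | $V^*$ |
|---|---|
| Erlang with $m$ phases | $m+1$ |
| Hyperexponential with $m$ distinct rates | $m+1$ |
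| Gamma, $0<\beta<1/2$ | $\infty$ |
| Gamma, $1/2\le\beta\le1$ | $2$ |
| Gamma, $1<\beta<2$ or $2<\beta<5/2$ | $\infty$ |
| Gamma, $5/2\le\beta\le3$ | $4$ |
| Constant, uniform, or Weibull of shape $>1$ | $\infty$ |

Table 1: Speed numbers

These are worst-case counts of the speeds needed for exact optimality, and they do not measure the saving from each extra speed. The upper bounds apply to every menu. The lower bounds use the menus built in Proposition 1, so a narrower family, such as rescalings of a single service distribution, may need fewer speeds.
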